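# Asymptotically Tight Bounds on the Seats Missed When Finding a Diverse and Representative Committee with a Separable Positional Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity and representation constraints reserve committee seats for candidate groups and voter populations. Meeting all of these quotas is known to be NP-hard under every separable positional rule, but this leaves open how closely they can be met. Consider a feasible instance with $\mu$ candidate attributes, $p$ voter populations and quotas at most $\ell$, where $(\mu+p)/\ell$ is large in terms of $\varepsilon$. We give a deterministic polynomial-time algorithm that loses no score and misses each quota by at most $(1+\varepsilon)\,\sigma(\ell,\ln\frac{\mu+p}{\ell})$ seats. Here $\sigma$ inverts the Chernoff exponent, and $\sigma(\ell,L)\sim\sqrt{2\ell L}$ for $\ell\gg L$.

The leading constant is optimal in two settings. For fixed $\mu$ and $\ell$ with $\mu/\ell$ large and $p\le\mu$, it is optimal unless P = NP. For any fixed $\mu$, at least one voter attribute and growing $p$, it is optimal unless P = NP when $\ell\le p^{\delta}$ for a small $\delta=\delta(\varepsilon)>0$, and unless NP = ZPP when $\ell\le p^{1-\varepsilon}$.

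## 1 Introduction

Fairness in a multiwinner election can be asked of the candidates' side or of the voters' side. A diversity constraint reserves seats for a group of candidates. A representation constraint reserves seats for the candidates whom a voter population would elect on its own. The DiRe committee model (Relia 2021) imposes both, over $\mu$ candidate attributes and $\pi$ voter attributes. Relia (2022) showed that its winner determination problem, DRCWD, is NP-hard for all $\mu\ge1$, all $\pi\ge1$ and every monotone, separable positional rule.

That result concerns committees that meet every quota exactly. It does not exclude an efficient algorithm that always comes within one seat of each quota. We therefore ask how many seats an efficient algorithm must miss when a DiRe committee exists.

The answer is expressed through the functions
$$H(u)=u+(1-u)\ln(1-u),\qquad \sigma(\ell,L)=\ell\cdot H^{-1}\big(\min\{1,L/\ell\}\big).$$
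For every small $\varepsilon>0$ we prove the following.

- **Voter attributes (Theorem 1).** For all $\mu\ge0$ and $\pi\ge1$, with $p$ populations and quotas $\ell\le p^{\delta}$, it is NP-hard to miss fewer than $(1-\varepsilon)\sigma(\ell,\ln(p/\ell))$ seats. The bound extends to $\ell\le p^{1-\varepsilon}$ unless NP = ZPP. The case $\ell=1$ contains the four theorems of Relia (2022).
- **Candidate attributes (Theorem 2).** For all fixed $\mu$, $\pi$ and $\ell$ with $\mu/\ell$ large, it is NP-hard to miss fewer than $(1-\varepsilon)\sigma(\ell,\ln(\mu/\ell))$ seats.
- **Algorithm (Theorem 3).** If the quotas are at most $\ell$ and $(\mu+p)/\ell$ is large, one can miss at most $(1+\varepsilon)\sigma(\ell,\ln((\mu+p)/\ell))$ seats, with no extra seat and no loss of score.

For example, let $\pi=0$ and let $\mu$ be large. With quotas of $2\ln\mu$, about 19% of each quota can be guaranteed, and no more. With quotas $\ell=\mu^{\alpha}$, where $0<\alpha<1$, the threshold is $(1+o(1))\sqrt{2(1-\alpha)\ell\ln\mu}$ missed seats.

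## 2 Related Work

### 2.1 Constrained Multiwinner Elections

Bredereck et al. (2018) and Celis, Huang, and Vishnoi (2018) showed that diverse committees are hard to find once a candidate can belong to three groups. The latter also proved hardness when the committee may be enlarged, or when constraints that include upper bounds may be violated by a constant factor. Their rounding algorithm misses a common quota $\ell$ by $O(\sqrt{\ell\ln N})$ seats, where $N$ is the total number of constraints. Relia (2021, 2022) added representation constraints and established the hardness of the combined model.

### 2.2 Covering, Discrepancy, and Rounding

Chen, Harris, and Srinivasan (2016) give nearly tight bounds for column-sparse covering programs, in which the constraints are met and the cost is relaxed. Charikar, Newman, and Nikolov (2011) proved that Spencer's discrepancy bound is NP-hard to beat by more than a constant factor. We borrow their idea of applying a gadget to classes of disjoint sets. Our first reduction uses the partition gadget of Feige (1998), whose Poisson behavior was exploited by Dudycz et al. (2020) and by Barman, Fawzi, and Fermé (2021). Our derandomization by walks follows Zuckerman (2007).

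Our algorithm builds on pessimistic estimators (Raghavan 1988) and on a dimension count from algorithmic discrepancy theory (Bansal and Garg 2017; Levy, Ramadas, and Rothvoss 2017). The idea of controlling all constraints through the top eigenvalue of a weighted Gram matrix comes from recent algorithms for the Komlós problem (Guo, Fang, and Lu 2026; Li 2026). We prove the version that we need. Our addition is to take roots of Chernoff estimators as weights, which preserves the leading constant.

The closest work is that of Relia (2022) and Celis, Huang, and Vishnoi (2018). We go further in that (i) we quantify the unavoidable violation when there are only lower bounds, (ii) our algorithm's guarantee does not depend on the number of groups or candidates, and (iii) the two bounds agree up to a factor $1\pm\varepsilon$ in the ranges stated above.

## 3 Preliminaries and Notation

**Multiwinner Elections.** Each voter ranks a set $C$ of $m$ candidates. A committee is a subset of $C$ of a given size $k$. We write $[d]=\{1,\dots,d\}$ and $x(S)=\sum_{c\in S}x_c$.

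**Multiwinner Voting Rules.** A positional scoring rule gives nonincreasing, polynomial-time computable rational scores to the $m$ positions, not all equal. Let $\mathtt f(c)$ be the total score of candidate $c$. The associated separable rule maximizes $\mathtt f(W)=\sum_{c\in W}\mathtt f(c)$. The score of a vector $x$ is $\sum_c\mathtt f(c)x_c$.

**Candidate Groups.** Each of the $\mu$ candidate attributes partitions $C$ into groups. A group $G$ has a diversity constraint $|W\cap G|\ge l^D_G$.

**Voter Populations.** Each of the $\pi$ voter attributes partitions the voters into populations. Let $p$ be the number of populations, summed over the attributes. A population $P$ has its own winning committee $W_P$ and a representation constraint $|W\cap W_P|\ge l^R_P$.

**Quotas and Shortfall.** We call the sets $G$ and $W_P$ *constraint sets*, and their lower bounds *quotas*. A candidate lies in at most $\mu+p$ constraint sets. A *DiRe committee* meets every quota, and DRCWD asks for one of maximum score. The *shortfall* of $W$ at a constraint set $S$ with quota $l$ is $\max\{0,l-|W\cap S|\}$.

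**The Function $\sigma$.** Since $H(u)=\sum_{j\ge2}u^j/(j(j-1))$, the function $H$ is an increasing convex bijection of $[0,1]$, and $u^2/2\le H(u)\le u^2$. Set $\sigma(0,L)=0$. Then $\sigma(a,L)$ is nondecreasing in both arguments and concave in $L$, and
$$\min\{a,\sqrt{aL}\}\le\sigma(a,L)\le\sqrt{2aL},\qquad \sigma(a+1,L)\le\sigma(a,L)+1. \tag{1}$$

## 4 Classification of Complexity

Both hardness results use one reduction from a 3SAT formula $F$, which we may assume to be larger than any given constant. Our instances obey the stipulations of Relia (2022): every attribute has at least two parts, and no two attributes induce the same partition. In addition, each $W_P$ is the unique winning committee of $P$ under every positional rule.

Fix $\varepsilon\in(0,1/2)$ and let $\eta=\varepsilon/16$. Unless stated otherwise, constants depend only on $\varepsilon$. We use three known results.

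- **Label Cover** (Arora et al. 1998; Raz 1998; in the form given by Feige 1998). For every $\xi>0$, one can map $F$ in polynomial time to a simple biregular bipartite graph $(U,U',E)$ with surjections $\rho_e:\Sigma\to\Sigma'$ for $e\in E$. The degrees and alphabets depend only on $\xi$, and $|\Sigma|\ge2$. A labeling satisfies $e=uu'$ if $\rho_e$ maps the label of $u$ to that of $u'$. If $F$ is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $\xi$ fraction.
- **Expanders.** For every $\lambda_0>0$ there are arbitrarily large powers of two $d$ with the following property. On any number of vertices, one can build in polynomial time a $d$-regular multigraph whose nontrivial normalized eigenvalues are at most $\lambda_0$ in absolute value. It suffices to add loops to a constant-degree family (Alon 2021) and take a power.
- **Equitable coloring** (the Hajnal–Szemerédi theorem; Kierstead et al. 2010). A graph of maximum degree less than $D$ can be properly $D$-colored in polynomial time so that the class sizes differ by at most one.

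### 4.1 The Common Reduction

Call the law of a bounded random variable $Y\in\mathbb Z_{\ge0}$ *spread* if
$$\mathbb E Y=1\qquad\text{and}\qquad \ln\mathbb E(1-z)^Y\ge -z-\eta z^2\quad\text{for all } z\in[0,1).$$
Expanding at $z=0$ shows that a spread law has variance at least $1-2\eta$.

**Lemma 1.** *There is a constant $s$ such that $F$ can be mapped in polynomial time to a list of nonempty subsets of a set $X_0$ and an integer $1\le k_0<|X_0|$. Each set has at most $s$ elements, and each element lies in at most $s$ sets. For every $R$, the union of $R$ disjoint copies of this system satisfies the following with $k=Rk_0$.*

1. *If $F$ is satisfiable, some $k$-set meets every listed set exactly once.*
2. *Otherwise, for every $k$-set $Z$, the law of $|Z\cap S|$ for a uniformly random listed set $S$ is spread.*

*Proof.* Choose an integer $h\ge2$, and then $\xi$, so that $3/h+45h^4\xi\le\eta/6$. Let $X_0=U\times\Sigma$ and $k_0=|U|$. For every $u'\in U'$, every sequence of edges $e_1=u_1u',\dots,e_h=u_hu'$ (repetitions allowed) and every map $\chi:\Sigma'\to[h]$, list the set
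$$S=\{(u_j,a): j\in[h],\ \chi(\rho_{e_j}(a))=j\}.$$
It is nonempty by surjectivity. As the graph is simple, each of its elements arises from only one $j$. Sizes and degrees are bounded by a constant. Disjoint unions preserve the guarantees of Label Cover, so it suffices to treat $R=1$.

Suppose that a labeling satisfies all edges. The pairs $(u,\text{label of }u)$ then meet $S$ exactly once, at the index $j=\chi(\text{label of }u')$.

Now let $F$ be unsatisfiable. Put $Z_u=\{a:(u,a)\in Z\}$ and $Y=|Z\cap S|$. Condition on $u',e_1,\dots,e_h$. The conditional mean of $Y$ is $w=\frac1h\sum_j|Z_{u_j}|$, and $\mathbb Ew=1$ by regularity. Say that there is a *clash* if $w<3$ and two of the sets $\rho_{e_j}(Z_{u_j})$ intersect. We claim that
$$\mathbb E_\chi(1-z)^Y\ge e^{-z}\big(1-z(w-1)\big)-3z^2/h-5z^2\,\mathbf 1[\text{clash}]. \tag{2}$$
By convexity, $e^{-zw}\ge e^{-z}(1-z(w-1))$. There are three cases.

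- *Case $w\ge3$.* By Jensen's inequality the left side of (2) is at least $(1-z)^w$. We may assume $z(w-1)<1$. Since $w\le(w-1)^i$ for $i\ge2$, comparing power series gives $w\ln(1-z)\ge-z+\ln(1-z(w-1))$.
- *Case $w<3$ with no clash.* Here $Y=\sum_{b\in\Sigma'}n_bI_b$, where the $I_b$ are independent indicators of mean $1/h$ and the integers $n_b\ge0$ sum to $hw$. Jensen's inequality in each factor gives the lower bound $(1-z/h)^{hw}\ge e^{-zw}-3z^2/h$.
- *Case of a clash.* The left side is at least $1-zw\ge e^{-zw}-5z^2$.

To bound the probability of a clash, give each $u$ a random label from $Z_u$, or any label if $Z_u$ is empty. Let each $u'$ pick a random incident edge and project a fresh such label from its other end. In a clash all lists have size at most $3h$. Soundness therefore shows that a fixed pair of indices causes a clash with probability at most $(3h)^2\xi$. Hence $\Pr[\text{clash}]\le9h^4\xi$.

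Averaging (2) gives $\mathbb E(1-z)^Y\ge e^{-z}-\eta z^2/6\ge e^{-z-\eta z^2}$. ∎

We next arrange these sets so that $\ell$ disjoint ones can be sampled independently. A *bunch* is an $\ell\times d$ array $(S_{ix})$ of pairwise disjoint listed sets. A set $Z$ turns it into the array $y_{ix}=|Z\cap S_{ix}|$.

For an array $y\in\{0,\dots,s\}^{\ell\times d}$, let $Y_i=y_{i,a_i}$, where $a$ is uniform in $[d]^\ell$. Call $y$ *$(\gamma,\nu)$-typical* if

- $\sum_i\mathbb EY_i\le(1+\gamma\nu)\ell$, and
- for some spread law on $\{0,\dots,s\}$, its total variation distance from the law of $Y_i$ is at most $\gamma$ on average over $i$.

**Lemma 2.** *For every $\gamma\in(0,1)$ there are constants $d$ (a power of two) and $D$ with the following property. In time polynomial in $|F|$ and $\ell$, one can compute a set $X$, an integer $k$ with $\ell|F|\le k<|X|$, and $|F|^{O(1)}$ bunches over $X$. The bunches form $D$ classes, each consisting of at least two pairwise disjoint bunches.*

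1. *If $F$ is satisfiable, some $k$-set meets every entry of every bunch exactly once.*
2. *Otherwise, for every $k$-set $Z$ and every $\nu\in(0,1]$, the array of some bunch is $(\gamma,\nu)$-typical or has average entry at most $1-\nu$.*

*Proof.* Choose $\lambda_0$ and $d$ with $(s+1)\sqrt{\lambda_0^2+1/d}\le\gamma^2/2$, and let $D=ds^2d!+1$. Take $R=dD\ell|F|$ copies in Lemma 1 and divide them into $d$ equal layers. The listed sets are then indexed by $\Omega\times[d]$, and $D\ell$ divides $|\Omega|$.

Put a $d$-regular expander on $\Omega$, and let $\Gamma(\omega,x)$ be the $x$-th neighbor of $\omega$. For each $\omega\in\Omega$ and each permutation $\tau$ of $[d]$, form the *cell* whose $x$-th entry is the set with index $(\Gamma(\omega,x),\tau(x))$. The entries of a cell lie in different layers, so they are disjoint.

Each listed set occurs in exactly $d!$ cells, so a cell intersects fewer than $D$ others. Equitable coloring splits the cells into $D$ classes of pairwise disjoint cells, each of size $|\Omega|d!/D$. Cut each class into bunches of $\ell$ cells. The number of bunches does not depend on $\ell$. Item 1 follows from Lemma 1.

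For item 2, let $Q$ be the spread law given by Lemma 1. Fix a value $j$, and let $I(\omega,c)$ indicate that the set with index $(\omega,c)$ meets $Z$ in $j$ elements. The frequency of $j$ in a random cell is $\frac1d\sum_xI(\Gamma(\omega,x),\tau(x))$.

Given $\omega$, this frequency has variance at most $1/d$, because each term has variance at most $1/4$ and distinct terms have covariance at most $1/(4(d-1))$. Its conditional mean is the average of $\frac1d\sum_cI(\cdot,c)$ over the neighbors of $\omega$. By the eigenvalue bound, this average has mean squared distance at most $\lambda_0^2$ from $Q(j)$. Summing over $j$, the expected total variation distance between a cell's law and $Q$ is at most $\gamma^2/2$.

By Markov's inequality, all but a $\gamma/2$ fraction of the bunches satisfy the second condition of typicality. The average entry over all bunches is exactly 1. Suppose that every bunch has average entry above $1-\nu$. Then some bunch that satisfies the second condition has average entry at most $1+\frac{\gamma/2}{1-\gamma/2}\nu\le1+\gamma\nu$. ∎

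**Lemma 3.** *If the constant $\gamma$ is small enough, then the following holds for all $\ell$, all $\nu\in(0,1]$ and every $(\gamma,\nu)$-typical array. The event $\sum_iY_i\le\ell-(1-\varepsilon)\nu\ell$ has positive probability. If $\ell\nu^2\ge32s^2/\varepsilon^2$, its probability is at least $\frac12e^{-(1-\varepsilon/4)\ell H(\nu)}$.*

*Proof.* For $\theta\in[0,3/\varepsilon]$ write $z=1-e^{-\theta}$ and $\Lambda(\theta)=\sum_i\ln\mathbb Ee^{-\theta Y_i}$. Consider
$$z^{-2}\big(\ln\mathbb E(1-z)^Y+z\,\mathbb EY\big)$$
as a function of $\theta$ and of a law on $\{0,\dots,s\}$. It extends continuously to $\theta=0$, so it is bounded and uniformly continuous. It is at least $-\eta$ on spread laws. Hence, for small enough $\gamma\le\varepsilon/16$, its average over $Y_1,\dots,Y_\ell$ is at least $-2\eta$. This gives
$$\Lambda(\theta)\ge-\ell\big((1+\gamma\nu)z+2\eta z^2\big)\ge-2\ell. \tag{3}$$

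Tilt the joint law by $\exp(-\theta\sum_iY_i)$. The $Y_i$ stay independent, and their sum has mean $-\Lambda'(\theta)$. Let $t=\ell-(1-3\varepsilon/4)\nu\ell\ge3\varepsilon\ell/4$. If the tilted mean exceeded $t$ on the whole interval, then $\Lambda(3/\varepsilon)<-2\ell$, contrary to (3). Let $\theta$ be the least value at which the tilted mean is at most $t$. Its existence proves the first assertion.

Now assume $\ell\nu^2\ge32s^2/\varepsilon^2$. By Chebyshev's inequality, the sum is within $\varepsilon\nu\ell/4$ of its tilted mean with tilted probability at least $1/2$. If $\theta=0$ we are done. Otherwise the tilted mean equals $t$. Undoing the tilt shows that our event has probability at least $\frac12\exp(\Lambda(\theta)+\theta\ell-(1-\varepsilon/2)\theta\nu\ell)$.

By (3), $z\le\theta$ and $z^2\le2(\theta-z)$, the exponent divided by $-\ell$ is at most
$$(1-\varepsilon/2+\gamma)\nu\theta-(1-4\eta)(\theta-z)\le(1-\varepsilon/4)(\nu\theta-\theta+z).$$
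Finally, $\nu\theta-\theta+z=z+(1-\nu)\ln(1-z)\le H(\nu)$. ∎

Fix $\gamma\le\varepsilon/16$ as in Lemma 3. We also take it so small that, in every typical array, all but $\varepsilon\ell/16$ of the $Y_i$ have variance at least $1-3\eta$. This fixes $d$ and $D$.

Given $\ell$ and $L$, let $\nu=\sigma(\ell,L)/\ell$. Call $\mathcal A\subseteq[d]^\ell$ an *$(\ell,L)$-test family* if it contains the $d$ constant vectors and, for every $(\gamma,\nu)$-typical array $y$, some vector $a$ with
$$\textstyle\sum_iy_{i,a_i}\le\ell-(1-\varepsilon)\sigma(\ell,L). \tag{4}$$

**Lemma 4.** *Let $L$ exceed a suitable constant.*

1. *The constant vectors and $O(\ell e^{(1-\varepsilon/4)L})$ uniformly random vectors form a test family with probability at least $1/2$.*
2. *For a constant $c$, a test family of size $O(\ell^ce^{(1-\varepsilon/4)L})$ can be computed deterministically in time polynomial in $\ell$ and $e^L$.*

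*Proof.* We have $\ell\nu^2\ge\ell H(\nu)=\min\{\ell,L\}$. So either the quantitative part of Lemma 3 applies, or $\ell$ is bounded by a constant. In the latter case a positive probability is at least the constant $d^{-\ell}$. In both cases, a random vector satisfies (4) for a given typical array with probability at least $q_0=\Omega(e^{-(1-\varepsilon/4)L})$. A union bound over the $(s+1)^{\ell d}$ arrays proves item 1.

For item 2, let $c_1$ be a large constant, chosen last. If $\ell\le c_1L$, list all arrays for which at least a $q_0$ fraction of the vectors satisfy (4), and cover them greedily. This takes time $2^{O(\ell)}$ and uses $O(\ell/q_0)$ vectors. From now on let $\ell>c_1L$.

*One block.* Let $\alpha$ be a large constant, and let $2q$ be the probability that a standard normal variable is below $-\alpha$. There are constants $r\ge2$ and $b_0$ such that every sum $T$ of $r$-wise independent variables in $\{0,\dots,s\}$ satisfies
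$$\Pr\big[T\le\mathbb ET-\alpha\sqrt{\operatorname{Var}T}+b_0\big]\ge q. \tag{5}$$
Indeed, take a sequence of counterexamples with $r,b_0\to\infty$. Chebyshev's inequality forces $\operatorname{Var}T\to\infty$. Each moment of the standardized sum eventually equals that of a fully independent sum, so it tends to the normal moment. By the method of moments, the probability in (5) has lower limit at least $2q$, a contradiction.

Polynomials of degree less than $r$ over a field of characteristic two give $r$-wise independent uniform vectors in $[d]^\ell$ from $O(\ell^r)$ seeds. We identify the seeds with a field $\mathbb F$.

Split $[\ell]$ into $B=\lceil2(1-\varepsilon/2)L/\alpha^2\rceil\le L$ blocks of size at most $b=\lceil\ell/B\rceil$. Each block receives its own seed. Fix a typical array, and let $T_j$ be the sum over block $j$. Call a seed *good for $j$* if the event in (5) holds for $T_j$.

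If block $j$ has $n_j$ rows of variance at least $1-3\eta$, then $\sqrt{\operatorname{Var}T_j}\ge(1-3\eta)n_j/\sqrt b$. For large $c_1$ we have $b\le(1+\varepsilon/16)\ell/B$, and therefore
$$\textstyle\alpha\sum_j\sqrt{\operatorname{Var}T_j}\ge(1-5\varepsilon/16)\,\alpha\sqrt{\ell B}\ge(1-13\varepsilon/16)\sqrt{2\ell L}.$$
Both $\gamma\nu\ell$ and $b_0B$ are at most $(\varepsilon/16)\sqrt{2\ell L}$. So, by (1), any sequence of good seeds yields (4). It remains to list a few seed sequences, one of which is good.

*Fewer seeds.* Fix $J\subseteq\mathbb F$ of size $h=\lceil8B/q\rceil$, enlarging $\mathbb F$ by a constant factor if necessary. A random affine map of $\mathbb F$ sends the points of $J$ to pairwise independent seeds. By Chebyshev's inequality, fewer than $qh/2$ of them are good for $j$ with probability at most $4/(qh)\le1/(2B)$. Hence some affine map gives at least $qh/2$ good points for every block.

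*Walks.* Let $h'=\lceil qh/4\rceil$ and $g=\lceil(9/q)\ln(4e/q)\rceil$. Give each point of $J$ a list of $g$ independent random out-neighbors. The expected number of ordered pairs of $h'$-sets with no arc from the first to the second is at most $(4e/q)^{2h'}e^{-gh'q/4}<1$. The method of conditional expectations finds a digraph with no such pair in time $2^{O(h)}=e^{O(L)}$.

In this digraph, the out-neighbors of any $h'$ points miss fewer than $qh/4$ points. They therefore include at least $h'$ points that are good for the next block. By induction, there is a walk on $B$ points whose $j$-th point is good for block $j$, for every $j$.

Output the constant vectors, and one vector for each affine map and each walk. The latter number at most $|\mathbb F|^2hg^{B-1}$. Since $\ln g=(1+o(1))\alpha^2/2$ as $\alpha\to\infty$, we have $g^{B-1}\le e^{(1-\varepsilon/4)L}$ for large $\alpha$. ∎

For each bunch and each $a\in\mathcal A$, define the *test set* $T=\bigcup_iS_{i,a_i}$. It satisfies $\ell\le|T|\le s\ell$. Lemma 2 gives the two properties that we need.

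- **(Y)** If $F$ is satisfiable, some $k$-set meets every test set in exactly $\ell$ elements. This holds for any $\mathcal A$.
- **(N)** If $F$ is unsatisfiable and $\mathcal A$ is an $(\ell,L)$-test family, every $k$-subset of $X$ meets some test set in at most $\ell-(1-\varepsilon)\sigma(\ell,L)$ elements.

In (N), a typical bunch is handled by (4). A bunch with average entry at most $1-\nu$ is handled by one of the constant vectors.

### 4.2 Hardness

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that the following holds. Fix $\mu\ge0$, $\pi\ge1$, a separable rule $\mathtt f$ arising from any positional scoring rule, and a polynomial-time computable positive integer function $\ell=\ell(p)$. Consider instances with $p$ populations in which every quota equals $\ell$. If $\ell\le p^\delta$, then it is NP-hard to distinguish between the following cases:*

- *a DiRe committee exists;*
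- *every committee has shortfall at least $(1-\varepsilon)\,\sigma(\ell,\ln(p/\ell))$ at some voter population.*

*If $\ell\le p^{1-\varepsilon}$, then no polynomial-time algorithm distinguishes the two cases unless NP = ZPP.*

*Proof.*

**PART I: Construction**

Let $p$ be a sufficiently large fixed power of $|F|$, and let $L=\ln(p/\ell)$. Take $\delta=\min\{1/2,\varepsilon/(8c)\}$, with $c$ from Lemma 4. Obtain $\mathcal A$ from item 2 of that lemma for the first assertion, and from item 1 for the second. In both cases $|\mathcal A|=O(p^{1-\varepsilon^2/4})$. So there are at most $p/(\pi(\pi+1))$ test sets.

**Candidates and Committee Size.** Take $X$ and $k$ from Lemma 2. For each test set $T$, add $k-|T|$ private dummy candidates. Let $W_T$ consist of $T$ and its dummies.

**Candidate Groups.** Fix a test set $T_0$. For $x\in X\setminus T_0$, the *neutral attribute* of $x$ has two groups, namely $T_0\cup\{x\}$ and its complement. Use $\mu$ distinct neutral attributes.

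**Voters and Preferences.** A *batch* for a $k$-set $W'$ consists of $k(m-k)$ voters who rank $W'$ above $C\setminus W'$. It has one voter for each pair of cyclic shifts of the two parts. Per voter, a member of $W'$ receives the average of the top $k$ scores. Every other candidate receives the average of the remaining scores, which is strictly smaller. So $W'$ is the unique winning committee of any union of its batches. Create $\pi+1$ batches for each $W_T$.

**Voter Populations.** Under attribute $j\in[\pi]$, the first $j$ batches of each $W_T$ form one population. Every other batch is a population by itself. This gives at most $p$ populations. To reach exactly $p$, add further batches for $W_{T_0}$. Each of them forms a new population under attribute 1 and joins an existing population of $W_{T_0}$ under the other attributes.

**Diversity and Representation Constraints.** Every quota is $\ell$.

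**PART II: Proof of Correctness**

Suppose that $F$ is satisfiable. The committee from (Y) has $\ell$ members in each $W_T$. It has at least $\ell$ members in $T_0\cup\{x\}$, and at least $k-\ell-1\ge\ell$ in the complement. So it is a DiRe committee.

Suppose that $F$ is unsatisfiable and that $\mathcal A$ is a test family. Let $W$ be any committee. While $W$ contains a dummy of some $T$, replace it by an unselected member of $T$, or by any unselected member of $X$ if $T\subseteq W$. Dummies are private and $|T|\ge\ell$, so none of the values $\min\{\ell,|W\cap W_T|\}$ decreases. We end with a $k$-subset of $X$. Property (N) then gives the stated shortfall for the original committee.

In the randomized case, satisfiable formulas always give the first outcome, and unsatisfiable ones give the second with probability at least $1/2$. A distinguishing algorithm would put 3SAT in coRP, and hence imply NP = ZPP. ∎

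The next theorem shows that diversity constraints alone force a shortfall of the same form, even though $\mu$ is a constant.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $K$ such that the following holds. If $\ell\ge1$, $\mu\ge K\ell$ and $\pi\ge0$ are fixed, and $\mathtt f$ arises from any positional scoring rule, then it is NP-hard to distinguish between the following cases:*

- *a DiRe committee exists;*
- *every committee has shortfall at least $(1-\varepsilon)\,\sigma(\ell,\ln(\mu/\ell))$ at some candidate group.*

*This holds even when every quota equals $\ell$ and $p\le\pi(\pi+1)$.*

*Proof.*

**PART I: Construction**

Let $L=\ln(\mu/\ell)$. By item 1 of Lemma 4, there is a test family of size $O(\mu K^{-\varepsilon/4})$. This is at most $\mu/(2D)$ for large $K$. The family does not depend on $F$, so we build it into the reduction.

**Candidates and Committee Size.** Take $C=X$ and $k$ from Lemma 2.

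**Candidate Groups.** Split each of the $D$ classes of bunches into two nonempty parts. For each part and each $a\in\mathcal A$, create one attribute. Its groups are the pairwise disjoint test sets that $a$ defines in this part, and one group of all remaining candidates. The last group contains a test set from the other part.

This gives at most $\mu$ attributes. Delete repeated partitions, and add unused neutral attributes until there are exactly $\mu$.

**Voters and Populations.** Create $\pi+1$ batches for a single $k$-set containing $T_0$. Form populations from them as in Theorem 1, without the padding.

**Diversity and Representation Constraints.** Every quota is $\ell$.

**PART II: Proof of Correctness**

If $F$ is satisfiable, the committee from (Y) satisfies the neutral attributes as before. Every other constraint set contains a test set, so the committee is a DiRe committee. If $F$ is unsatisfiable, the stated shortfall follows from (N), because every test set is a group. ∎

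In particular, $\ell=\lfloor\mu/K\rfloor$ shows that a shortfall of $\Omega(\sqrt\mu)$ is NP-hard to avoid for every sufficiently large fixed $\mu$.

### 4.3 A Matching Algorithm

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are a constant $K$ and a deterministic polynomial-time algorithm with the following guarantee. Suppose that $\mathtt f$ is separable, every quota is at most an integer $\ell\ge1$, and every candidate lies in at most $\Delta$ constraint sets, where $\Delta\ge K\ell$. Then the algorithm either correctly reports that no DiRe committee exists, or returns a committee $W$ such that*

- *$\mathtt f(W)$ is at least the score of every DiRe committee, and*
- *every shortfall of $W$ is at most $(1+\varepsilon)\,\sigma(\ell,\ln(\Delta/\ell))$.*

With $\Delta=\mu+p$, this matches Theorem 1 as $p\to\infty$. It matches Theorem 2 as $\mu/\ell\to\infty$, provided that $p\le\mu$. The proof rests on the following rounding lemma. Its notation is independent of Section 4.1.

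**Lemma 5.** *For every $\varepsilon'\in(0,1]$ there is a constant $c$ with the following property. Let $x\in[0,1]^m$ be rational with integer sum. Let $S_1,S_2,\dots$ be sets of at most $s$ coordinates, with each coordinate in at most $\Delta$ of them. Put $L=\ln\max\{1,\Delta/s\}$. In time polynomial in $s$ and the input size, one can round the fractional coordinates of $x$ to $0$ or $1$ so that the sum is unchanged, the score does not decrease, and each $x(S_i)$ decreases by at most*
$$(1+\varepsilon')\,\sigma(x(S_i),L)+(\varepsilon'\sqrt L+c)\sqrt s.$$

*Proof.*

**PART I: Construction**

**Constants.** We may assume $\Delta\ge s$. Let $\beta=1+\varepsilon'$ and $\zeta=(\varepsilon'/3)^2$. Define $\tau$ by $\frac{1+\tau}{1-\tau}=\sqrt\beta$. Choose a small $\kappa>0$ and a large $c_0$ with
$$7\kappa+\frac1{\tau c_0}+\frac4{c_0}\le1-\beta^{-1/2}. \tag{6}$$
For $j\ge0$ put
$$q_j=\kappa\,2^{-j-1}\zeta^{2j+2}s/\Delta,\qquad L_j=\beta\ln(1/q_j)=\beta L+O(j+1).$$

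**Levels.** We move $x$ in small steps. Let $A$ be the current set of fractional coordinates, and let $r=|A|$. Only coordinates in $A$ move. Call $S_i$ *live* if $|S_i\cap A|>c_0$. A live set is at *level* $j$ if $\zeta^{j+1}s<|S_i\cap A|\le\zeta^js$.

**Estimators.** Suppose that $S_i$ starts at, or enters, level $j$ at the point $\bar x$. Record $T=S_i\cap A$, $a=\bar x(T)$ and $z=\sigma(a,L_j)/a$. If $z>1-1/m$, reset $z$ to $0$. While $S_i$ stays at this level, let
$$\varphi_i(x)=q_j\prod_{u\in T}\Big(\frac{1-zx_u}{1-z\bar x_u}\Big)^{1/\beta}.$$
If $\varphi_i\ge1/2$ after a step, the set becomes *frozen* until it leaves the level. For a frozen set we hold $x(S_i)$ fixed and treat $\varphi_i$ as a constant.

**Potential.** Let $b_i\in\{0,1\}^A$ be the indicator vector of $S_i\cap A$. With $j$ denoting the level of $S_i$, define
$$w_i=\frac{\kappa\,2^{-j-1}}{\Delta s}\Big(1+\frac{\varphi_i}{q_j}\Big),\qquad M=\sum_{i\text{ live}}w_i\,b_ib_i^{\top}+\frac\kappa m\mathbf 1\mathbf 1^{\top}.$$
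The potential is the largest eigenvalue $\lambda$ of $M$. Initially all row sums of $M$ are at most $2\kappa$, so $\lambda\le2\kappa$.

**Steps.** While some set is live, take a direction $v$ from Claim 1 below, with its sign chosen so that $\langle x,v\rangle\ge0$. Move along $v$ by a length $h_0=1/\mathrm{poly}(m)$, stopping earlier if a coordinate becomes integral. Then update $A$, the levels and the frozen sets.

When no set is live, $x(A)$ is an integer. Round that many highest-scoring coordinates of $A$ up, and the others down.

**PART II: Proof of Correctness**

All entries of $M$ are at least $\kappa/m$, so $M$ has a positive unit top eigenvector $\mathbf e$. The matrix $M-\frac\kappa m\mathbf e\mathbf e^\top$ is entrywise nonnegative and has the positive eigenvector $\mathbf e$. Its spectral radius is therefore $\lambda-\kappa/m$. Thus every other eigenvalue of $M$ is at most $\lambda-\kappa/m$, and $\lambda$ is smooth during a step. Primes below denote derivatives in direction $v$.

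**Claim 1.** *If $\lambda\le3\kappa$ and some set is live, then there is a unit vector $v\in\mathbb R^A$ with $\lambda'=0$ and $\lambda''\le0$ that preserves the sum, the score, and $x(S_i)$ for every frozen set.*

*Proof of Claim 1.* By the choice of $q_j$, a frozen set has $w_i|S_i\cap A|^2\ge\varphi_i\ge1/2$. Since $\mathbf 1^\top M\mathbf 1\le\lambda r$, at most $6\kappa r$ sets are frozen. The preservation requirements are thus at most $6\kappa r+2$ linear conditions on $v$.

Each vector $b_i$ in $M$, and also $\mathbf 1$, has more than $c_0$ ones. So $\operatorname{tr}M\le\mathbf 1^\top M\mathbf 1/c_0\le\lambda r/c_0$, and at most $r/(\tau c_0)$ eigenvalues exceed $\tau\lambda$. We require $M'\mathbf e$ to be orthogonal to the corresponding eigenvectors. These are again linear conditions on $v$, and they imply $\lambda'=\mathbf e^\top M'\mathbf e=0$.

Let $g_i=\nabla\ln\varphi_i$, which is zero for a frozen set. Let $\omega_i\le w_i$ be the summand of $w_i$ that is proportional to $\varphi_i$. The Hessian of $\ln\varphi_i$ is diagonal, with entries $-\beta g_{iu}^2$. Hence
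$$w_i'=\omega_i\langle g_i,v\rangle,\qquad w_i''=\omega_i\Big(\langle g_i,v\rangle^2-\beta\sum_ug_{iu}^2v_u^2\Big).$$
Put $G=\sum_i\omega_i\langle b_i,\mathbf e\rangle^2g_ig_i^\top$, and let $G_0$ be its diagonal part. Then $\mathbf e^\top M''\mathbf e=v^\top Gv-\beta\,v^\top G_0v$.

Let $y$ be a unit vector spanned by eigenvectors of $M$ with eigenvalues at most $\tau\lambda$. By Cauchy–Schwarz,
$$\langle y,M'\mathbf e\rangle^2=\Big(\sum_i\omega_i\langle g_i,v\rangle\langle b_i,\mathbf e\rangle\langle b_i,y\rangle\Big)^2\le(v^\top Gv)(y^\top My)\le\tau\lambda\,v^\top Gv.$$
Our conditions put $M'\mathbf e$ in this span, so $\|M'\mathbf e\|^2\le\tau\lambda\,v^\top Gv$. The second-order perturbation formula for a simple eigenvalue now gives
$$\lambda''\le\mathbf e^\top M''\mathbf e+\frac{2\|M'\mathbf e\|^2}{(1-\tau)\lambda}\le\sqrt\beta\,\big(v^\top Gv-\sqrt\beta\,v^\top G_0v\big).$$

A coordinate at which $G_0$ vanishes has a zero row in $G$. On the other coordinates, $G_0^{-1/2}GG_0^{-1/2}$ is positive semidefinite with trace at most $r$. It has at most $r/\sqrt\beta$ eigenvalues above $\sqrt\beta$. So the last quadratic form is nonpositive on a subspace of dimension at least $(1-\beta^{-1/2})r$. By (6) and $r>c_0$, at least two dimensions remain after all our linear conditions are imposed. This proves the claim.

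**The potential stays at most $3\kappa$.** The updates after a step do not increase $\lambda$. Shrinking $A$ passes to a principal submatrix. A set that stops being live removes a positive semidefinite term. A set that enters level $j$ receives weight $\kappa2^{-j}/(\Delta s)$, which is at most its weight at any earlier level.

During a step we have $|g_{iu}|\le m$. So, for small $h_0$, each $\varphi_i$ changes by a factor of at most $3/2$ and stays below 1. The first three derivatives of $w_i$ are at most $\mathrm{poly}(m)\,w_i$ in absolute value, so those of $M$ have norm at most $\mathrm{poly}(m)$. Together with the spectral gap $\kappa/m$, this gives $|\lambda'''|\le\mathrm{poly}(m)$ throughout the step.

A step of length $h$ therefore raises $\lambda$ by at most $h^3\,\mathrm{poly}(m)$. It raises $\|x\|^2$ by at least $h^2$, so the squared step lengths sum to at most $m$. For a suitable $h_0$, the total increase of $\lambda$ is at most $\kappa$. There are at most $m/h_0^2+m$ steps.

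**Finite precision suffices.** Because of the gap, the gradient and Hessian of $\lambda$ can be computed to polynomially many bits. We approximately minimize the rounded Hessian form over rational vectors of length close to 1 that meet the preservation requirements exactly and are orthogonal to the rounded gradient. The spare dimension in Claim 1 pays for the last condition. The resulting direction has $|\lambda'|$ and the positive part of $\lambda''$ exponentially small. These errors, and those in testing $\varphi_i\ge1/2$, fit within the slack above. Each step multiplies the common denominator of $x$ by an integer of polynomial length.

**The loss is small.** Consider the stay of $S_i$ at level $j$. If $z$ was reset, the loss is at most $a\le\sigma(a,L_j)+1$. Otherwise $aH(z)=L_j$. Up to the moment of freezing, $\varphi_i\le1$ gives
$$(1-z)^{x(T)}\le\prod_{u\in T}(1-zx_u)\le e^{L_j-za}=(1-z)^{(1-z)a}.$$
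Hence $x(T)\ge a-\sigma(a,L_j)$, and freezing preserves this bound.

By monotonicity and concavity of $\sigma$, level 0 costs at most $\beta\sigma(x(S_i),L)+O(\sqrt s)$, where $x$ is the input vector. At level $j\ge1$ we have $a\le\zeta^js$, and there are $O(\log s)$ levels. These levels cost at most
$$\sum_{j\ge1}\sqrt{2\zeta^jsL_j}+O(\log s)\le\varepsilon'\sqrt{sL}+O(\sqrt s).$$
After it stops being live, the set loses at most $c_0$. The steps preserve the sum and the score. The final rounding preserves the sum and does not lower the score. ∎

*Proof of Theorem 3.* Let $L=\ln(\Delta/\ell)\ge\ln K$. If $\ell\le L$, then $\sigma(\ell,L)=\ell$, and the $k$ highest-scoring candidates suffice. So assume $\ell>L$. By (1), $\sigma(\ell,L)\ge\sqrt{\ell L}$.

Maximize the score over all $x\in[0,1]^m$ with sum $k$ that meet every quota. If this linear program is infeasible, there is no DiRe committee. Otherwise we round an optimal solution in stages. No stage changes the sum or lowers the score.

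Suppose that the entries of $x$ are multiples of $1/J$. For a constraint set $S$ with quota $l$, take a minimal $S'\subseteq S$ with $x(S')\ge\min\{l,x(S)\}$. Then $|S'|\le J\ell$ and $x(S')\le\ell+1$. The fractional shortfall at $S$ grows by no more than $x(S')$ decreases. In each stage we apply Lemma 5 to these trimmed sets.

Let $J^*$ be a constant power of two, chosen below. Start with the least power of two $J\ge\max\{m,J^*\}$. Round $Jx$ to an integer vector with the same sum, rounding up the highest-scoring fractional entries. Each constraint loses at most $m/J\le1$.

While $J>J^*$, round the fractional part of $(J/2)x$ by Lemma 5 with $\varepsilon'=1$ and $s=J\ell$, and then halve $J$. In terms of $x$, this stage costs $(2/J)\cdot O(\sqrt{J\ell L})=O(\sqrt{\ell L/J})$, with an absolute constant. The costs form a geometric series. Choose $J^*$ so that their sum is at most $(\varepsilon/4)\sqrt{\ell L}$.

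Finally, apply Lemma 5 to $x$ itself, with $s=J^*\ell$ and $\varepsilon'=\varepsilon/(8\sqrt{J^*})$. By (1), the total shortfall is at most
$$1+\tfrac\varepsilon4\sqrt{\ell L}+\big(1+\tfrac\varepsilon8\big)\big(\sigma(\ell,L)+1\big)+\tfrac\varepsilon8\sqrt{\ell L}+c\sqrt{J^*\ell}\le\big(1+\tfrac\varepsilon2\big)\sigma(\ell,L)+O(\sqrt\ell).$$
For large $K$, this is at most $(1+\varepsilon)\sigma(\ell,L)$. ∎

## 5 Conclusion

We strengthened the NP-hardness of DRCWD under separable positional rules to a lower bound on the number of seats missed, and gave an algorithm with the same leading constant. In the ranges covered by Theorems 1 and 2, candidate attributes and voter populations enter the threshold in the same way, through $\ln((\mu+p)/\ell)$.

Two questions remain. For quotas between $p^\delta$ and $p^{1-\varepsilon}$, Theorem 1 assumes NP ≠ ZPP. Explicit test families whose size is nearly linear in $\ell$ would reduce this assumption to P ≠ NP. We also do not determine the exact threshold when the quotas are comparable to, or larger than, $\mu+p$.

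## References

- Alon, N. 2021. Explicit expanders of every degree and size. *Combinatorica* 41.
- Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45(3).
- Bansal, N.; and Garg, S. 2017. Algorithmic discrepancy beyond partial coloring. *STOC*.
- Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.
- Bredereck, R.; Faliszewski, P.; Igarashi, A.; Lackner, M.; and Skowron, P. 2018. Multiwinner elections with diversity constraints. *AAAI*. arXiv:1711.06527.
- Celis, L. E.; Huang, L.; and Vishnoi, N. K. 2018. Multiwinner voting with fairness constraints. *IJCAI*. arXiv:1710.10057.
- Charikar, M.; Newman, A.; and Nikolov, A. 2011. Tight hardness results for minimizing discrepancy. *SODA*.
- Chen, A.; Harris, D. G.; and Srinivasan, A. 2016. Partial resampling to approximate covering integer programs. *SODA*. arXiv:1507.07402.
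- Dudycz, S.; Manurangsi, P.; Marcinkowski, J.; and Sornat, K. 2020. Tight approximation for proportional approval voting. *IJCAI*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45(4).
- Guo, Fang, and Lu. 2026. Vector balancing in polynomial time. Preprint.
- Kierstead, H. A.; Kostochka, A. V.; Mydlarz, M.; and Szemerédi, E. 2010. A fast algorithm for equitable coloring. *Combinatorica* 30(2).
- Levy, A.; Ramadas, H.; and Rothvoss, T. 2017. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*.
- Li, X. 2026. Fast spectral signing for vector balancing. Preprint.
- Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.* 37(2).
- Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27(3).
- Relia, K. 2021. DiRe committee: Diversity and representation constraints in multiwinner elections. arXiv:2107.07356.
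- Relia, K. 2022. On the complexity of finding a diverse and representative committee using a monotone, separable positional multiwinner voting rule. arXiv:2211.13217.
- Zuckerman, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3.
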